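# Policy Selection with a Second Opinion: Certifying Individual Benefit from Confounded Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI decision should be deployed for the individuals it helps. Certifying this is hard for two reasons: logs of human decisions are confounded, and even a randomized trial never shows both potential outcomes of a unit. We study what changes when each logged case carries a *second opinion*, the action that another randomly drawn decision maker would have taken. Our procedure controls, in finite samples, the false discovery rate (FDR) of the claim that a selected individual benefits. It needs no unconfoundedness, no overlap, no correct model, and no assumption linking the two potential outcomes. For every number of opinions we determine the largest deployment rate that a valid procedure can have, and we attain it asymptotically at all distributions simultaneously. With no second opinion and unknown propensities, nothing nontrivial can be certified. One opinion matches a randomized trial when there happens to be no hidden confounding. When a single hidden factor drives decisions and outcomes monotonically, one opinion identifies the *joint* law of the potential outcomes, and the data verify this structure themselves. Confounding then permits deployment beyond the Makarov bound that limits randomized trials. When the structure holds up to mean squared error $\varepsilon$, the minimax loss against an oracle who knows the joint law is $(\varepsilon+n^{-1/2})^{\alpha/(\alpha+2)}$ up to a logarithmic factor, where $\alpha$ is a margin exponent.

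**Keywords:** FDR Control; Individual Treatment Effects; Hidden Confounding; AI Decisions

## 1 Introduction

Cao et al. (2026) propose placing a statistical gate between an AI policy and the people it would affect. The gate selects units for deployment and controls the FDR among them. Their aim is to find the units for which the policy improves on current practice. Their guarantee concerns a more accessible event, that the outcome under the policy exceeds a known threshold, and they leave causal effects to future work. The guarantee is exact when the behavior policy is known and there is no hidden confounding. In their clinical data, physicians prescribe in response to deterioration that the covariates do not capture, and the authors accordingly limit their conclusions to a semi-synthetic model.

Two obstacles separate this guarantee from its aim. First, human decision probabilities are unknown and depend on unrecorded information. Second, benefit is a comparison of two potential outcomes. A randomized trial identifies only their marginal laws, so a valid gate must budget for their worst coupling (Makarov, 1982; Kallus, 2022). If every patient gains a small amount, that coupling says that almost nobody gains. The best current method for controlling individual harm is optimal relative to this worst case (Jin and Egami, 2026).

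The cause of the first obstacle can help with the second. A log is confounded because the decision makers know something about the outcomes. One decision per case cannot separate this knowledge from their idiosyncrasies, but two independent decisions can. They reveal how closely the experts' shared assessment tracks each potential outcome. If it tracks both closely, the two outcomes must track each other.

**Our contribution.** We test the null hypothesis that an individual does not benefit, using a log with $k$ second opinions per case.

1. We give a procedure with finite-sample FDR control under arbitrary confounding and arbitrary working models (Theorem 1).
2. We find the exact frontier of all valid procedures for each $k$, and one procedure that attains it asymptotically at every distribution (Theorem 2).
3. We show that one opinion can identify the joint law of the potential outcomes, within a model that places no restriction on that law (Theorem 3).
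4. We determine, up to a logarithmic factor, the minimax loss against an oracle who knows the joint law. One opinion attains the optimal exponent, and no fixed number of opinions improves it (Theorem 4).

The table summarizes Theorems 2 and 3 when both actions have positive probability. In its last two rows the procedure is the same, and it stays valid if the stated condition fails.

| Available data | Null probability that the gate must budget for |
|---|---|
| Log alone, unknown propensity | $1$ |
| Randomized trial | Makarov bound |
| Log and one opinion, no hidden confounding present | Makarov bound |
| Log and one opinion, one monotone hidden factor present | The true probability |

## 2 Related Work

### 2.1 Conformal Selection and Safe Deployment

Conformal selection is due to Jin and Candès (2023a). Its weighted version (Jin and Candès, 2023b) underlies Cao et al. (2026), and it can test individual effects when one outcome of the test unit is already observed. With estimated weights, Cao et al. (2026) and Bai and Jin (2026) obtain asymptotic, doubly robust guarantees. Conformal sensitivity analysis allows hidden confounding of a strength specified by the user (Jin et al., 2023).

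Jin and Egami (2026) control the probability of individual harm for binary outcomes when neither outcome of the test unit is observed. Their guarantee is exact in randomized experiments and asymptotic in unconfounded observational studies. Their procedure is optimal given the marginal laws of the potential outcomes. We can pass that type of bound because second opinions contain information that the marginals do not.

### 2.2 Individual Effects and Replicated Decisions

Sharp bounds on the distribution of effects appear in Makarov (1982), Fan and Park (2010), and Kallus (2022). Tian and Pearl (2000) showed that confounded data can tighten experimental bounds. Section 5 gives an example in which their combination of data sources is nearly uninformative while one second opinion is decisive.

Point identification is usually obtained by *assuming* rank invariance (Heckman et al., 1997) or a factor structure (Carneiro et al., 2003). Tests such as that of Frandsen and Lefgren (2018) can refute restrictions on ranks, but passing them does not establish rank invariance. In Theorem 3 the structure is implied by the observable distribution.

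Several of our ingredients have earlier sources. Disagreement among experts has been used to design observational comparisons (Stadhouder et al., 2008), and correcting for noise through replicates goes back to Spearman (1904). The quadratic weight in (4) is closely related to the bound of Chao (1987) and to the second-order bounds of Lee and Weidner (2021) for average effects. That feasible dual solutions give bounds which survive misspecification is the principle of Ji et al. (2023). Lemma 3 uses the resampling argument of Barber (2020). Our new step is to use the *deficits* of the quadratic weights in the two arms to constrain the coupling between the arms.

## 3 Preliminaries: Logs with Second Opinions

### 3.1 Problem Setup

A case has recorded covariates $X$ in a standard Borel space $\mathcal X$, and there are two actions. The AI policy is a fixed function of $X$. We label its recommended action $1$ and the other action $0$. The potential outcomes are $Y(0),Y(1)\in[0,1]$, with larger values preferred.

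Each case also has a *latent propensity* $e\in[0,1]$. This is the probability that a randomly drawn decision maker, seeing everything that decision makers see, chooses action $1$. Write $Z=(Y(0),Y(1),e)\in\mathcal Z=[0,1]^3$.

**Assumption 1.** Given $(X,Z)$, the implemented decision $T$ and $k$ second opinions are i.i.d. Bernoulli$(e)$. The observed outcome is $Y=Y(T)$.

This can be arranged by design. The decision makers are drawn independently from one pool, are shown the same information, and affect the outcome only through the implemented action. For $k=0$ the assumption is no restriction, since we may take $e=T$.

Let $O$ be the number of second opinions equal to $1$. When $k=1$ we write $T'=O$. The log consists of $n$ i.i.d. copies of $(X,T,Y,O)$. We also have $m$ independent test cases from the same population, for which only $X_{n+1},\dots,X_{n+m}$ are observed.

Let $\mathcal M$ be the set of **all** laws $P$ of $(X,Z)$. Let $\mathcal M_0\subset\mathcal M$ consist of the unconfounded laws with positivity, under which $e$ is a function of $X$ with values in $(0,1)$.

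### 3.2 Validity and Deployment

The null indicator is $H=H(Z)=\mathbf 1\{Y(1)\le Y(0)\}$. A *procedure* maps the log and the test covariates to a possibly randomized set $\mathcal S\subseteq\{1,\dots,m\}$. Its FDR and deployment rate are

$$
\mathrm{FDR}_P(\mathcal S)=\mathbb E\left[\frac{\sum_{j\in\mathcal S}H_{n+j}}{\max\{1,|\mathcal S|\}}\right],\qquad \mathrm{Dep}_P(\mathcal S)=\frac{\mathbb E|\mathcal S|}{m}.\tag{1}
$$

Fix $q\in(0,1)$. A procedure is *valid on* a set of laws if its FDR is at most $q$ at each of them. A unit that fares worse under the AI than under its status-quo decision has $H=1$. Validity therefore also bounds the expected share of selected units who are harmed by deployment.

## 4 Policy Selection with FDR Control for Individual Benefit

### 4.1 Certificates

The indicator $H$ is never observed. We replace it by an observable quantity whose mean is at least as large for every type of case.

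**Definition 1.** A *certificate* is a bounded measurable function $w$ such that $W=w(X,T,Y,O)$ satisfies

$$
\mathbb E[W\mid X=x,Z=z]\ge H(z)\qquad\text{for all }x\in\mathcal X,\ z\in\mathcal Z.\tag{2}
$$

By Assumption 1, condition (2) does not involve $P$. For $k=1$, fix $x$ and write $w_{tt'}(y)=w(x,t,y,t')$. With $H=\mathbf 1\{y_1\le y_0\}$, condition (2) reads

$$
e^2\{w_{11}(y_1)-H\}+e(1-e)\{w_{10}(y_1)+w_{01}(y_0)-2H\}+(1-e)^2\{w_{00}(y_0)-H\}\ge0 .
$$

This holds for all $(y_0,y_1,e)$ exactly when $w_{11},w_{00}\ge1$ and

$$
\tfrac12w_{10}(y_1)+\tfrac12w_{01}(y_0)+\sqrt{\{w_{11}(y_1)-H\}\{w_{00}(y_0)-H\}}\ \ge H.\tag{3}
$$

Without the square root, (3) has the form of the Kantorovich constraint behind the Makarov bound. The square root is the term that links the two arms.

We now give an explicit family for $k=1$. Fix $\eta\in(0,1/4]$ and $\delta\in(0,1]$. Let $e_0,e_1:\mathcal X\times[0,1]\to[\eta,1-\eta]$ be measurable working models, where $e_t(X,Y(t))$ is meant to predict $e$. Put $\Delta=e_0-e_1$ and $\psi=\min\{1,\Delta_+/\delta\}^2$. With all functions evaluated at the observed $(X,Y)$, define

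$$
G_1=T\left(\frac2{e_1}-\frac{T'}{e_1^2}\right),\qquad G_0=(1-T)\left(\frac2{1-e_0}-\frac{1-T'}{(1-e_0)^2}\right),\tag{4}
$$

$$
W=1-\psi\,G_1+\frac2{\delta^2}\,(2-G_0-G_1).\tag{5}
$$

The relative errors of the working models are

$$
r_1=1-\frac e{e_1(X,Y(1))},\qquad r_0=1-\frac{1-e}{1-e_0(X,Y(0))}.
$$

**Proposition 1.** For $t=0,1$ we have $\mathbb E[G_t\mid X,Z]=1-r_t^2$. If $e_0$ is nondecreasing in $y$, then (5) is a certificate, $|W|\le4/(\eta\delta)^2$, and

$$
\mathbb EW\le \mathbb P\{\Delta(X,Y(1))<\delta\}+\frac3{\delta^2}\,\mathbb E(r_0^2+r_1^2).\tag{6}
$$

Thus the mean squared error in predicting the unobserved propensity from a potential outcome has an unbiased estimator. Monotonicity is required only of the working model. Wherever a nonincreasing $e_0$ is preferred, the same proof works with $\Delta=e_1-e_0$.

### 4.2 Audited Policy Selection

Take a certificate with $|w|\le B$, where $B\ge1$, and a score $s:\mathcal X\to\mathbb R$. Both may be fitted on a separate training fold, on which we condition. For $t\in[-\infty,\infty]$ let $C_t=\{x:s(x)\ge t\}$, and define

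$$
a(t)=\mathbb P(X\in C_t),\qquad \ell(t)=\mathbb E[W\mathbf 1\{X\in C_t\}],\qquad J(a,\ell)=a-\frac{(\ell-qa)_+}q .
$$

**Algorithm 1** (Audited Policy Selection). The input is $w,B,s,q$, the test covariates, and two calibration folds of size $n_0$.

1. On the first fold, compute the empirical versions $\hat a,\hat\ell$. Choose $\hat t$ to maximize $J(\hat a(t),\hat\ell(t))$.
2. On the second fold, let $N$ be the number of cases in $C_{\hat t}$ and let $\bar W$ be their mean of $W$.
3. Set $\rho=0$ if $N=0$, and otherwise set
$$
\rho=\frac q{\max\{q,\bar W\}}\cdot\frac1{1+B^2/(Nq^2)} .
$$
4. With probability $\rho$, return $\mathcal S=\{j:X_{n+j}\in C_{\hat t}\}$. Otherwise return $\emptyset$.

### 4.3 Non-asymptotic Guarantee Under Arbitrary Confounding

Our benchmark is an oracle who knows the joint law of the potential outcomes and picks the largest set $C_t$ whose null rate is at most $q$:

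$$
a^*(P)=\sup\{a(t):\mathbb P(H=1,X\in C_t)\le q\,a(t)\}.
$$

**Theorem 1.** For every $P\in\mathcal M$, every certificate and score, and all $n_0,m\ge1$, Algorithm 1 satisfies $\mathrm{FDR}_P\le q$. Moreover,

$$
\mathrm{Dep}_P\ \ge\ \sup_tJ(a(t),\ell(t))-\frac{30B}{q\sqrt{n_0}}\ \ge\ a^*(P)-\frac{\mathbb E(W-H)}q-\frac{30B}{q\sqrt{n_0}} .\tag{7}
$$

*Discussion.* Poor working models can reduce deployment but cannot inflate the FDR. The final randomization is not needed for validity: by Lemma 1, one may instead deploy exactly when $N\ge1$ and $\bar W\le q-B^2/(4qN)$.

The certificate (5) also tolerates a common failure of blinding. It increases when $T'$ is changed to agree with $T$. FDR control therefore survives if, given $(X,Z,T)$, reviewers agree with the recorded decision more often than Assumption 1 prescribes.

### 4.4 The Exact Frontier

Let $h_k(x)$ be the largest null probability among all laws of $Z$ that produce the same distribution of $(T,Y,O)$ as $P$ does given $X=x$. Lemma 2 shows that the maximum is attained and that

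$$
h_k(x)=\inf\{\mathbb E[W\mid X=x]: w\text{ is a certificate}\}.\tag{8}
$$

A *rule* $\phi$ is a randomized selection that uses only the test covariates. For a function $h$ on $\mathcal X$, let $\mathrm{FDR}(\phi;h)$ be the FDR in (1) with $h(X_{n+j})$ in place of $H_{n+j}$. Define

$$
\mathrm{Dep}_k^*(P)=\sup\{\mathrm{Dep}_P(\phi):\mathrm{FDR}(\phi;h_k)\le q\}.
$$

**Theorem 2.** Fix $k\ge0$ and $m\ge1$.

(i) Let $\mathcal S$ be valid on $\mathcal M_0$, with a log of any size. At every $P\in\mathcal M$ under which $X$ is nonatomic,

$$
\mathbb E\left[\frac{\sum_{j\in\mathcal S}h_k(X_{n+j})}{\max\{1,|\mathcal S|\}}\right]\le q,\qquad\text{and hence}\qquad \mathrm{Dep}_P(\mathcal S)\le\mathrm{Dep}^*_k(P).
$$

(ii) There is one sequence of procedures $\mathcal S_n$, each valid on $\mathcal M$, such that $\liminf_n\mathrm{Dep}_P(\mathcal S_n)\ge\mathrm{Dep}_k^*(P)$ for every $P\in\mathcal M$.

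*Discussion.* Part (i) covers all procedures, conformal or not, and asks only that they be valid without confounding. Part (ii) matches it while remaining valid under arbitrary confounding. With nonatomic covariates and an unrestricted unknown propensity, assuming unconfoundedness therefore buys no additional deployment.

### 4.5 What One Opinion Identifies

Let $h_\infty(x)$ be the largest null probability among laws of $Z$ that preserve the two conditional laws of $(Y(0),e)$ and $(Y(1),e)$ given $X=x$. This is the Makarov bound of an ideal trial in which the latent propensity is recorded as an additional covariate.

**Theorem 3.** Statements about $h_k(x)$ below hold for almost every $x$.

(i) For every $P$, $h_0(x)=1$.

(ii) If $0<e<1$ almost surely, then $h_k(x)\downarrow h_\infty(x)$ as $k\to\infty$.

(iii) Let $k=1$, and suppose that for some measurable $e_0,e_1$ with values in $(0,1)$,

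$$
e=e_0(X,Y(0))=e_1(X,Y(1))\quad\text{almost surely.}\tag{9}
$$

Then every law in $\mathcal M$ with the same observable distribution also satisfies (9), and $h_1(x)=h_\infty(x)$.

(iv) In (iii), suppose also that one of the potential outcomes is almost surely a function of $(X,e)$. Then $P$ is the **only** law in $\mathcal M$ with its distribution of $(X,T,Y,T')$. In particular, $h_1(x)=\mathbb P\{Y(1)\le Y(0)\mid X=x\}$.

*Discussion.* By (i) and Theorem 2, a valid procedure without second opinions has $\mathbb P(\mathcal S\ne\emptyset)\le q$ whenever $X$ is nonatomic. Every law in $\mathcal M_0$ satisfies (9), and there $h_\infty$ is the ordinary Makarov bound. So one opinion matches a randomized trial when there is no hidden confounding.

Part (iv) covers a basic model of confounding by indication. Let $Y(t)=f_t(X,U)$ and $e=p(X,U)\in(0,1)$, where $U$ is a hidden scalar such as severity and $f_0,f_1,p$ are strictly monotone in $U$. Then the whole distribution of individual effects is identified. The competing laws in (iv) may have confounders of any dimension and any coupling of the outcomes. The observable distribution rules them all out.

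### 4.6 Minimax Rate When the Structure Is Approximate

Condition (9) will rarely hold exactly. We now quantify the cost of departures from it, together with the cost of learning $e_0$ and $e_1$.

**Assumption 2.** $\mathcal F$ is a class of measurable functions $\mathcal X\times[0,1]\to[\eta,1-\eta]$, nondecreasing in $y$. Every member is a pointwise limit of a sequence from a fixed countable subclass. The class contains all continuous nondecreasing functions of $y$ alone with this range. For some $K\ge4$, every $n$, all points $(x_i,y_i)$, and independent random signs $\sigma_i$,

$$
\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\sigma_if(x_i,y_i)\Big|\le K\sqrt n .
$$

An example on $\mathcal X=\mathbb R^d$ is the class of continuous nondecreasing functions of $y+\beta^\top x$, since these are mixtures of indicators of half-spaces.

For $\alpha>0$ and $\varepsilon\in[0,1]$, let $\mathcal P(\alpha,\varepsilon)$ consist of the laws for which some $e_0,e_1\in\mathcal F$ satisfy

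$$
\mathbb E\big[\{e-e_t(X,Y(t))\}^2\big]\le\varepsilon,\qquad t=0,1,\tag{10}
$$

$$
\mathbb P\{Y(1)>Y(0),\ e_0(X,Y(1))-e_0(X,Y(0))\le u\}\le(Ku)^\alpha,\qquad u>0.\tag{11}
$$

The margin condition (11) limits the share of units with a very small positive effect. It holds with $\alpha=1$ and a suitable $K$ if the effect has a bounded density and the slope of $e_0$ in $y$ is bounded away from zero.

For a fixed score $s$, define the minimax loss

$$
\mathcal R_{n,k}=\inf_{\mathcal S\text{ valid on }\mathcal M}\ \sup_{P\in\mathcal P(\alpha,\varepsilon)}\{a^*(P)-\mathrm{Dep}_P(\mathcal S)\}.
$$

Validity is required at every law. Conditions (10) and (11) are used only to assess deployment.

**Theorem 4.** Under Assumption 2, for all $k\ge1$, $n\ge8$, and $m\ge1$,

$$
c\left(\varepsilon+\frac1{\sqrt{n\log n}}\right)^{\frac\alpha{\alpha+2}}\le\mathcal R_{n,k}\le C\left(\varepsilon+\frac1{\sqrt n}\right)^{\frac\alpha{\alpha+2}} .
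$$

Here $c>0$ depends only on $(\alpha,q,k)$, and $C$ depends only on $(\alpha,q,\eta,K)$. The upper bound is attained by Algorithm 1 with a fitted certificate of the form (5), using one opinion per case. In contrast, $\mathcal R_{n,0}\ge1-q$.

*Discussion.* Against the oracle who knows the joint law, the loss falls from a constant to a polynomial rate with the first opinion. For $\alpha=1$ and $\varepsilon=0$, the rate is $n^{-1/6}$ up to the logarithm. The bounds agree up to constants when $\varepsilon\ge n^{-1/2}$.

The exponent reflects a trade-off. A fraction $\delta^\alpha$ of the units have effects so small that they can be re-paired with units whose propensity differs by $\delta$. Concealing this costs a mean squared error of order $\delta^{\alpha+2}$, which the log can measure to accuracy about $n^{-1/2}$.

## 5 A Worked Example

Let $U$ be uniform on $[0,1]$ and independent of $X$. For $0<\tau<1/2$ and $0<\lambda\le1/6$, set

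$$
Y(t)=\frac{U+t\tau}2,\qquad e=\frac12+\lambda\left(U-\frac12\right).
$$

Every unit benefits, and $\lambda$ measures the strength of confounding.

**Proposition 2.** (i) Consider a procedure that has no second opinions but is given the log and the exact laws of $(X,T,Y(0))$ and $(X,T,Y(1))$. If it is valid on $\mathcal M$, then in this example $\mathbb P(\mathcal S\neq\emptyset)\le q/(1-2\tau)$.

(ii) With one opinion, there is a certificate for which Algorithm 1 has $\mathrm{Dep}_P\ge1-1920/(q\lambda^2\tau^2\sqrt{n_0})$. The same bound holds for any $[0,1]$-valued outcomes with $\mathbb E[(2Y(t)-U-t\tau)^2]\le q\tau^2/96$ for $t=0,1$.

The laws in (i) contain everything that an infinite randomized trial could reveal, even one that records the physician's intended decision. At $q=0.1$ and $\tau=0.05$, such a trial permits a deployment rate of at most $1/9$. The confounded log with one opinion permits a rate tending to one. The tolerance for outcome noise in (ii) does not depend on $\lambda$, so weak confounding only increases the sample size required.

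## 6 Discussion

Second opinions change nobody's treatment, and they are not needed at deployment time. Nevertheless, they make finite-sample control of individual harm possible under arbitrary confounding. They also turn the experts' unrecorded knowledge into evidence about individual effects. Theorems 1 and 2 hold, with the same proofs, for any closed null set in $\mathcal Z$. This includes the fixed-threshold null $\{Y(1)\le c\}$ of Cao et al. (2026).

The results have limits. Reviewers must have access to the information that drove the original decision. The frontier passes the Makarov bound only to the extent that this information predicts outcomes, and it never passes $h_\infty$. The constants are not optimized, and the required samples can be large. Our analysis covers two actions, the rate-optimal choice of $\delta$ uses $(\alpha,\varepsilon)$, and the logarithmic gap in Theorem 4 remains open for $\varepsilon\ll n^{-1/2}$.

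## Appendix A Proofs

### A.1 Notations and preliminary results

Let $\mathcal N$ be the set of probability measures on $\mathcal Z$. It is compact and metrizable in the weak topology. Write $\nu_x$ for the law of $Z$ given $X=x$, and $\nu(H)=\int H\,d\nu$. The null set is closed, so $\nu\mapsto\nu(H)$ is upper semicontinuous.

Let $\Omega=\{0,1\}\times[0,1]\times\{0,\dots,k\}$, and let $A\nu$ be the law of $(T,Y,O)$ when $Z\sim\nu$. Then $\int w\,dA\nu=\int A^*w\,d\nu$, where

$$
A^*w(y_0,y_1,e)=\sum_{o=0}^k\binom ko e^o(1-e)^{k-o}\{e\,w(1,y_1,o)+(1-e)\,w(0,y_0,o)\}.
$$

The operator $A^*$ preserves continuity and constants, so $A$ is weakly continuous. The set $F_k(\nu)=\{\nu':A\nu'=A\nu\}$ is therefore compact, and $h_k(x)=\max\{\nu'(H):\nu'\in F_k(\nu_x)\}$.

Besides standard inequalities, we use three published results.

- **Minimax theorem** (Sion, 1958). Suppose $f(u,v)$ is concave and upper semicontinuous in $u$ on a compact convex set, and convex and lower semicontinuous in $v$ on a convex set. Then $\sup_u\inf_vf=\inf_v\sup_uf$.
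- **Measurable selection** (Bertsekas and Shreve, 1978, Proposition 7.33). Let $D$ be a closed subset of the product of a metrizable space and a compact metrizable space. An upper semicontinuous function on $D$ has a maximizer over each nonempty section, and the maximizer can be chosen as a Borel function of the first coordinate.
- **Vector contraction** (Maurer, 2016). If $g_i:\mathbb R^2\to\mathbb R$ are $L$-Lipschitz, then for any class of $\mathbb R^2$-valued functions $f=(f_0,f_1)$, fixed points $u_i$, and independent random signs,
$$
\mathbb E\sup_f\sum_i\sigma_ig_i(f(u_i))\le\sqrt2L\,\mathbb E\sup_f\sum_{i,t}\sigma_{it}f_t(u_i).
$$

### A.2 Lemmas

**Lemma 1** (Audit). Let $L$ have mean $\mu\ge0$ and variance at most $v>0$. Then $\mu\,\mathbb E\rho\le q$ for each of

$$
\rho=\frac q{\max\{q,L\}}\cdot\frac1{1+v/q^2}\qquad\text{and}\qquad\rho=\mathbf 1\{L\le q-v/(4q)\}.
$$

*Proof.* The claim is immediate if $\mu\le q$, so let $\mu>q$. Put

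$$
Q(u)=\frac q\mu-\frac{q(u-\mu)}{\mu^2}+\frac{(u-\mu)^2}{\mu^2}.
$$

For $u\ge q$ we have $Q(u)-q/u=(1-q/u)(u-\mu)^2/\mu^2\ge0$. Also $Q(q)=1$, and $Q$ is decreasing on $(-\infty,\mu]$. Hence $q/\max\{q,u\}\le Q(u)$ for all real $u$. The first claim follows from

$$
\mathbb EQ(L)\le \frac q\mu+\frac v{\mu^2}\le\frac q\mu\Big(1+\frac v{q^2}\Big).
$$

For the second, let $d=\mu-q$. Since $\{d+v/(4q)\}^2\ge dv/q$, Cantelli's inequality gives $\mathbb E\rho\le v/(v+dv/q)=q/\mu$. ∎

**Lemma 2** (Duality). There is a Borel map $\nu\mapsto\nu^\dagger\in F_k(\nu)$ that maximizes $\nu'(H)$ over $F_k(\nu)$. There are also continuous functions $w_1,w_2,\dots$ on $\Omega$ with $A^*w_l\ge H$ such that

$$
\nu^\dagger(H)=\inf_l\int w_l\,dA\nu\qquad\text{for every }\nu\in\mathcal N.
$$

*Proof.* For the first claim, apply measurable selection on the closed set $\{(\nu,\nu'):A\nu=A\nu'\}$.

For the second, the infimum over $w\in C(\Omega)$ of $\int w\,d(A\nu-A\nu')$ is $0$ if $\nu'\in F_k(\nu)$ and $-\infty$ otherwise. The minimax theorem gives

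$$
\nu^\dagger(H)=\sup_{\nu'\in\mathcal N}\inf_{w}\Big\{\int w\,dA\nu+\int(H-A^*w)\,d\nu'\Big\}=\inf_w\Big\{\int w\,dA\nu+\max_z(H-A^*w)(z)\Big\}.
$$

Adding the last maximum to $w$ yields a function with $A^*w\ge H$ whose integral equals the expression in braces. Conversely, any bounded measurable $w$ with $A^*w\ge H$ satisfies $\int w\,dA\nu=\int A^*w\,d\nu^\dagger\ge\nu^\dagger(H)$. This proves (8). Finally, take $(w_l)$ to be dense in supremum norm in the separable set $\{w\in C(\Omega):A^*w\ge H\}$. ∎

**Lemma 3** (Transfer). A procedure valid on $\mathcal M_0$ has FDR at most $q$ at every $P\in\mathcal M$ under which $X$ is nonatomic.

*Proof.* Draw $M\ge3$ i.i.d. cases from $P$, replace each $e$ by $(1-2/M)e+1/M$, and let $P_M$ be their empirical law. Their covariates are almost surely distinct, so $P_M\in\mathcal M_0$ and $\mathrm{FDR}_{P_M}\le q$.

Now average over $P_M$. Among $n+m$ draws from $P_M$, an index repeats with probability at most $(n+m)^2/M$. Given no repeat, the unmodified cases are i.i.d. from $P$. The decisions can be coupled so that modifying $e$ changes any of them with probability at most $n(k+1)/M$. The false discovery proportion lies in $[0,1]$, so

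$$
\mathrm{FDR}_P\le q+\frac{(n+m)^2+n(k+1)}M .
$$

Let $M\to\infty$. ∎

### A.3 Proof of Proposition 1

Condition on $(X,Z)$ and suppress $X$. On $\{T=1\}$ we have $Y=y_1$. Since $\mathbb ET=e$ and $\mathbb E[TT']=e^2$,

$$
\mathbb E[G_1\mid X,Z]=\frac{2e}{e_1(y_1)}-\frac{e^2}{e_1(y_1)^2}=1-r_1^2 .
$$

The calculation for $G_0$ is symmetric. Therefore

$$
\mathbb E[W\mid X,Z]=1-\psi(y_1)+\psi(y_1)r_1^2+\frac2{\delta^2}(r_0^2+r_1^2)\ \ge0.\tag{12}
$$

Suppose $y_1\le y_0$. Monotonicity of $e_0$ gives

$$
\Delta(y_1)\le e_0(y_0)-e_1(y_1)=-\{1-e_0(y_0)\}r_0-e_1(y_1)r_1\le|r_0|+|r_1| .
$$

So $\psi(y_1)\le2(r_0^2+r_1^2)/\delta^2$, and (12) is at least $1$. This proves (2).

Inequality (6) follows from (12), because $1-\psi\le\mathbf 1\{\Delta<\delta\}$ and $\psi\le1\le\delta^{-2}$. Finally, at most one $G_t$ is nonzero and $|G_t|\le\eta^{-2}$. Since $\eta\le1/4$, we get $|W|\le1+\eta^{-2}+2\delta^{-2}(2+\eta^{-2})\le4/(\eta\delta)^2$. ∎

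### A.4 Proof of Theorem 1

*Step 1: FDR control.* Condition on the first fold, so that $C=C_{\hat t}$ is fixed. If $\mathbb P(X\in C)=0$, nothing is selected. Otherwise put $\theta=\mathbb E[H\mid X\in C]$ and $\mu=\mathbb E[W\mid X\in C]$. By (2), $\theta\le\mu$.

Given which test units lie in $C$, each of those units is null with probability $\theta$. The second fold is independent of the test data, so the FDR is at most $\theta\,\mathbb E\rho$. Given $N\ge1$, the average $\bar W$ has mean $\mu$ and variance at most $B^2/N$. Lemma 1 gives $\theta\,\mathbb E[\rho\mid N]\le q$, which also holds when $N=0$.

*Step 2: the cost of the audit.* Let $\tilde a=N/n_0$ and $\tilde\ell=\tilde a\bar W$, with $\tilde\ell=0$ if $N=0$. We use $q/u\ge2-u/q$ for $u>0$ and $1/(1+u)\ge1-u$ for $u\ge0$. They give

$$
\tilde a\rho\ge J(\tilde a,\tilde\ell)-\frac{B^2}{n_0q^2}.
$$

Put $\kappa=B/(q\sqrt{n_0})$. We may assume $\kappa\le1$, since otherwise the first inequality in (7) is trivial. Because $J(a,\ell)=\min\{a,2a-\ell/q\}$,

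$$
|J(a,\ell)-J(a',\ell')|\le2|a-a'|+|\ell-\ell'|/q .\tag{13}
$$

Given the first fold, $\mathbb E|\tilde a-a(\hat t)|\le n_0^{-1/2}\le\kappa$ and $\mathbb E|\tilde\ell-\ell(\hat t)|\le q\kappa$. Hence

$$
\mathrm{Dep}_P=\mathbb E[a(\hat t)\rho]\ge\mathbb E[\tilde a\rho]-\kappa\ge\mathbb EJ(a(\hat t),\ell(\hat t))-5\kappa .
$$

*Step 3: the cost of choosing the threshold.* Order the first fold by score. After symmetrization, the empirical process indexed by $t$ consists of partial sums with independent signs. Doob's $L^2$ inequality then gives

$$
\mathbb E\sup_t|\hat a(t)-a(t)|\le\frac4{\sqrt{n_0}},\qquad\mathbb E\sup_t|\hat\ell(t)-\ell(t)|\le\frac{4B}{\sqrt{n_0}} .
$$

By (13) and the definition of $\hat t$, we have $\mathbb EJ(a(\hat t),\ell(\hat t))\ge\sup_tJ(a(t),\ell(t))-24\kappa$. This proves the first inequality in (7).

For the second, let $t$ be feasible for the oracle. Since $\mathbb E[W-H\mid X]\ge0$, we have $\ell(t)\le qa(t)+\mathbb E(W-H)$. Thus $J(a(t),\ell(t))\ge a(t)-\mathbb E(W-H)/q$. ∎

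### A.5 Proof of Theorem 2

*Part (i).* Let $P^\dagger$ have the same law of $X$ as $P$, with conditional laws $\nu_x^\dagger$ from Lemma 2. The log and the test covariates have the same joint distribution under $P$ and $P^\dagger$. Under $P^\dagger$, the conditional mean of $H_{n+j}$ given all inputs to the procedure is $h_k(X_{n+j})$. The displayed expectation in the theorem therefore equals $\mathrm{FDR}_{P^\dagger}(\mathcal S)$, which is at most $q$ by Lemma 3.

Regard a log drawn from $P$ as external randomization. Then $\mathcal S$ is a rule with $\mathrm{FDR}(\mathcal S;h_k)\le q$, so $\mathrm{Dep}_P(\mathcal S)\le\mathrm{Dep}_k^*(P)$.

*Part (ii), Step 1: a countable family.* Fix countable algebras that generate the Borel sets of $\mathcal X$ and of $\mathcal X^m$. Consider the following objects, each built on a finite partition from the relevant algebra:

- certificates that equal one of the functions $w_l$ of Lemma 2 on each cell;
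- rules whose selection probabilities are rational and constant on each cell.

Enumerate all pairs $(w,\phi)$ of these, starting with $w\equiv1$ and $\phi\equiv\emptyset$. The enumeration does not depend on $P$.

Write $\bar w(x)=\mathbb E[W\mid X=x]$. We claim that for every $P$ and $\gamma\in(0,1)$, some listed pair has

$$
\mathrm{FDR}(\phi;\bar w)<q,\qquad\mathrm{Dep}_P(\phi)>\mathrm{Dep}_k^*(P)-\gamma .\tag{14}
$$

Take a feasible rule within $\gamma/3$ of the supremum, and replace its output by $\emptyset$ with probability $\gamma/3$. This makes $\mathrm{FDR}(\phi;h_k)<q$. Every measurable set can be approximated in measure from a generating algebra, so the listed rules are dense in $L^1$. Hence some listed rule has $\mathrm{FDR}(\phi;h_k)<q$ and the deployment rate required in (14).

Next, by Lemma 2 and dominated convergence, $\mathbb E\min_{l\le M}\int w_l\,dA\nu_X$ decreases to $\mathbb Eh_k(X)$ as $M\to\infty$. Approximate from the algebra the partition on which each index $l\le M$ is the minimizer. This yields listed certificates with $\mathbb E(\bar w-h_k)(X)$ arbitrarily small. Since $\bar w\ge h_k$,

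$$
\mathrm{FDR}(\phi;\bar w)\le\mathrm{FDR}(\phi;h_k)+m\,\mathbb E(\bar w-h_k)(X),
$$

and (14) follows.

*Step 2: the procedure.* Split the log into two groups, each with $b=\lfloor n/(2m)\rfloor$ blocks of $m$ cases. Return $\emptyset$ if $b=0$. For a pair $(w,\phi)$, apply $\phi$ to the covariates of a block and compute

$$
L=\frac{\sum_{j\in\phi}W_j}{\max\{1,|\phi|\}},\qquad R=\frac{|\phi|}m,
$$

each averaged over the randomization of $\phi$. Then $\mathbb EL=\mathrm{FDR}(\phi;\bar w)\ge\mathrm{FDR}_P(\phi)$, $\mathbb ER=\mathrm{Dep}_P(\phi)$, and $|L|\le\|w\|_\infty$.

Call a pair eligible if both its index and $\|w\|_\infty$ are at most $b^{1/8}$. On the first group, choose an eligible pair that maximizes the average of $R$, subject to the average of $L$ being at most $q$. The first pair is always feasible. Let $\bar L$ be the chosen pair's average of $L$ on the second group. Apply the chosen rule to the test data with probability

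$$
\rho=\frac q{\max\{q,\bar L\}}\cdot\frac1{1+b^{-3/4}/q^2},
$$

and return $\emptyset$ otherwise. Given the first group, $\bar L$ has variance at most $b^{-3/4}$. Lemma 1 shows that the procedure is valid on $\mathcal M$.

*Step 3: deployment.* Bound a maximum by a sum. The largest error among the first-group averages of eligible pairs then has expectation at most $2b^{1/8}\cdot b^{1/8}\cdot b^{-1/2}$, which tends to zero. So the pair in (14) is eligible and empirically feasible with probability tending to one.

The chosen pair therefore has $\mathbb ER\ge\mathrm{Dep}_k^*(P)-\gamma-o_P(1)$ and $\mathbb EL\le q+o_P(1)$, where these means are conditional on the first group. The second bound gives $\rho\to1$ in probability. Apply bounded convergence and let $\gamma\to0$. ∎

### A.6 Proof of Theorem 3

Fix $x$ outside a null set, write $\nu=\nu_x$, and suppress $x$. Two laws in $\mathcal M$ have the same observable distribution exactly when their laws of $X$ agree and $A\nu'_x=A\nu_x$ for almost every $x$.

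*Part (i).* Let $\nu'$ be the law of $(Y,Y,T)$. Then $\nu'\in F_0(\nu)$ and $\nu'(H)=1$.

*Part (ii).* The binomial probabilities span the polynomials in $e$ of degree at most $k$. So $\nu'\in F_k(\nu)$ exactly when $\nu'$ and $\nu$ give the same means to

$$
f(y_1)e^{j+1}\quad\text{and}\quad f(y_0)(1-e)e^j
$$

for all continuous $f$ and $0\le j\le k$. In particular, the sets $F_k(\nu)$ decrease in $k$.

Let $\nu'$ lie in their intersection. By the Stone–Weierstrass theorem, $e\,\nu'(dy_1,de)=e\,\nu(dy_1,de)$ and $(1-e)\,\nu'(dy_0,de)=(1-e)\,\nu(dy_0,de)$. Adding the $e$-marginals shows that $e$ has the same law under both measures, so $0<e<1$ under $\nu'$. Dividing by $e$ and by $1-e$ shows that the laws of $(Y(1),e)$ and $(Y(0),e)$ agree. Conversely, agreement of these two laws puts $\nu'$ in every $F_k(\nu)$. Thus $h_\infty$ is the maximum over the intersection, and $h_k\ge h_\infty$.

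Finally, maximizers over $F_k(\nu)$ have a weak limit point, which lies in the intersection. Upper semicontinuity gives $\lim_k h_k\le h_\infty$.

*Part (iii).* Let $\nu'\in F_1(\nu)$. By (9), the nonnegative observable variables $T/e_1(Y)$ and $TT'/e_1(Y)^2$ both have mean $1$ under $\nu$. They therefore have mean $1$ under $\nu'$, which says that

$$
\int\frac e{e_1(y_1)}\,d\nu'=\int\frac{e^2}{e_1(y_1)^2}\,d\nu'=1 .
$$

Hence $\int\{1-e/e_1(y_1)\}^2d\nu'=0$, and $e=e_1(y_1)$ almost surely under $\nu'$. The same argument with $1-T$, $1-T'$, and $1-e_0$ gives $e=e_0(y_0)$. So $\nu'$ satisfies (9).

For bounded $f$, the mean of $f(Y(1))$ now equals the observable mean of $Tf(Y)/e_1(Y)$ under both measures. The laws of $Y(1)$ therefore agree, and by (9) so do the laws of $(Y(1),e)$. The same holds for $(Y(0),e)$. Thus $F_1(\nu)=\bigcap_kF_k(\nu)$ and $h_1=h_\infty$.

*Part (iv).* Say $Y(0)=g(e)$ under $\nu$; the other case is symmetric. This is a property of the law of $(Y(0),e)$, so it also holds under every $\nu'\in F_1(\nu)$. Both measures are then the law of $(g(e),Y(1),e)$, computed from the same law of $(Y(1),e)$. Hence $\nu'=\nu$. ∎

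### A.7 Proof of Theorem 4

*Step 1: the upper bound.* Keep one opinion per case. If only $O$ is recorded, draw $T'\sim\mathrm{Bernoulli}(O/k)$. Use three folds of size $n_0=\lfloor n/3\rfloor$, and set

$$
\delta=\min\{1,(\varepsilon+n^{-1/2})^{1/(\alpha+2)}\}.
$$

On the training fold, choose $(\hat e_0,\hat e_1)$ from the countable subclass to minimize the empirical mean of (5), within $1/n$. Call the resulting certificate $\hat W$, and run Algorithm 1 on the other two folds. By Proposition 1 and Theorem 1, this procedure is valid on $\mathcal M$.

Fix $P\in\mathcal P(\alpha,\varepsilon)$. Let $W^*$ be the certificate built from the pair $(e_0,e_1)$ in (10) and (11). Suppressing $X$,

$$
\Delta(Y(1))=\{e_0(Y(1))-e_0(Y(0))\}+\{e_0(Y(0))-e_1(Y(1))\}.
$$

By (10), the second term has second moment at most $4\varepsilon$. If $\Delta(Y(1))<\delta$, then either the first term is at most $2\delta$ or the second is below $-\delta$. So (11) and Markov's inequality give

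$$
\mathbb P\{\Delta(Y(1))<\delta\}\le\mathbb EH+(2K\delta)^\alpha+4\varepsilon/\delta^2 .
$$

Also $\mathbb E(r_0^2+r_1^2)\le2\varepsilon/\eta^2$. By (6), $\mathbb E(W^*-H)\le C(\delta^\alpha+\varepsilon/\delta^2)$.

For fixed $(T,T')$, expression (5) is a $C\delta^{-2}$-Lipschitz function of $(e_0(X,Y),e_1(X,Y))\in[\eta,1-\eta]^2$. Apply symmetrization, vector contraction, and Assumption 2. The supremum over $\mathcal F^2$ of the population mean of $W$ minus its empirical mean then has expectation at most $C\delta^{-2}n^{-1/2}$. By pointwise approximation, the empirical mean of $\hat W$ is at most that of $W^*$ plus $1/n$. Averaging over the training fold,

$$
\mathbb E(\hat W-H)\le C\left(\delta^\alpha+\frac{\varepsilon+n^{-1/2}}{\delta^2}\right).
$$

Insert this in (7) with $B=4/(\eta\delta)^2$. The choice of $\delta$ gives the upper bound.

*Step 2: three laws for the lower bound.* Let $\delta_0=\min\{1/4,((1-q)/3)^{1/\alpha}\}$. Take $0<\delta\le\delta_0$ and $\omega=\delta^\alpha$. In all three laws, $X$ has the same distribution and is independent of $Z$. The law $P_0$ has three types:

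| Type | Mass | $Y(0)$ | $Y(1)$ | $e$ |
|---|---|---|---|---|
| null | $q$ | $0$ | $0$ | $1/4$ |
| light | $\omega$ | $1/4$ | $1/2$ | $1/2-\delta$ |
| heavy | $1-q-\omega$ | $3/4$ | $1$ | $1/2$ |

Define $e_0$ by linear interpolation of the values $\tfrac14,\tfrac12-\delta,\tfrac12,\tfrac12,\tfrac34$ at $y=0,\tfrac14,\tfrac12,\tfrac34,1$. Define $e_1$ by interpolation of $\tfrac14,\tfrac12-\delta,\tfrac12$ at $y=0,\tfrac12,1$. Both functions lie in $\mathcal F$, and the errors in (10) are zero. The difference in (11) equals $\delta$ for the light type and $1/4$ for the heavy type. Since $K\ge4$, condition (11) holds. So $P_0\in\mathcal P(\alpha,0)$.

Obtain $P_1$ from $P_0$ by changing $e$ to $1/2-\delta$ on mass $\omega$ of the heavy type, and to $1/2+\delta$ on a further mass $\omega$ of that type. This is possible because $3\omega\le1-q$. The outcomes are unchanged, so $P_1\in\mathcal P(\alpha,2\omega\delta^2)$. Under both $P_0$ and $P_1$, we have $\mathbb EH=q$, and hence $a^*=1$.

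Under $P_1$, the light type and the first modified heavy group both have mass $\omega$ and propensity $1/2-\delta$. Obtain $P_2$ by exchanging their values of $Y(1)$. Their outcome pairs $(Y(0),Y(1))$ become $(1/4,1)$ and $(3/4,1/2)$, so $\mathbb EH=q+\omega$ under $P_2$. The laws of $(Y(0),e)$ and $(Y(1),e)$ are unchanged. Hence $P_1$ and $P_2$ have the same observable distribution for every $k$.

Let $\mathcal S$ be valid on $\mathcal M$, and let $E=\{\mathcal S=\emptyset\}$. Write $\mathbb P_i$ for probability under $P_i$. Validity at $P_2$ gives $(q+\omega)\mathbb P_2(E^c)\le q$. Therefore

$$
\mathbb P_1(E)=\mathbb P_2(E)\ge\frac\omega{q+\omega}\ge\omega.\tag{15}
$$

For $i=0,1$, the loss at $P_i$ is at least $\mathbb P_i(E)$.

*Step 3: the term in $\varepsilon$.* If $\varepsilon>0$, take $\delta=\delta_0(\varepsilon/2)^{1/(\alpha+2)}$. Then $P_1\in\mathcal P(\alpha,\varepsilon)$, and (15) gives $\mathcal R_{n,k}\ge c\,\varepsilon^{\alpha/(\alpha+2)}$.

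*Step 4: the term in $n$.* Take $\delta=\delta_0(n\log n)^{-1/(2\alpha+4)}$. Let $\Lambda$ be the likelihood ratio of one logged case under $P_1$ relative to $P_0$. It equals $1$ unless the observed outcome belongs to the heavy type. For such an observation with $(T,O)=(t,o)$, put $p(u)=u^{t+o}(1-u)^{k+1-t-o}$. Then

$$
\Lambda-1=\frac\omega{1-q-\omega}\cdot\frac{p(\frac12+\delta)+p(\frac12-\delta)-2p(\frac12)}{p(\frac12)} .
$$

The numerator is a second difference, so $|\Lambda-1|\le\beta:=C_1\omega\delta^2\le C_1(n\log n)^{-1/2}$, where $C_1$ depends only on $(k,q)$.

Set $r=\log n\ge2$. Since $\mathbb E_0\Lambda=1$, Hoeffding's lemma gives

$$
\mathbb E_0\Lambda^r\le\mathbb E_0\exp\{r(\Lambda-1)\}\le\exp(r^2\beta^2/2).
$$

The test covariates and the procedure's randomization have the same law under $P_0$ and $P_1$. By (15) and Hölder's inequality,

$$
\omega\le\mathbb P_1(E)\le\mathbb P_0(E)^{1-1/r}\exp(nr\beta^2/2)\le\mathbb P_0(E)^{1-1/r}\exp(C_1^2/2).
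$$

Because $\omega\ge\delta_0^\alpha/n$ and $r=\log n\ge2$, the factor $\omega^{1/(r-1)}$ is bounded below by a positive constant. Hence $\mathbb P_0(E)\ge c\,\omega$, and $\mathcal R_{n,k}\ge c\,(n\log n)^{-\alpha/(2\alpha+4)}$. Together with Step 3, this proves the lower bound.

*Step 5: no second opinion.* If $k=0$, the construction in the proof of Theorem 3(i) gives a law with $H\equiv1$ and the same observable distribution as $P_0$. A valid procedure therefore has $\mathbb P_0(\mathcal S\ne\emptyset)\le q$, and its loss is at least $1-q$. ∎

### A.8 Proof of Proposition 2

*Part (i).* On $[0,1]$, let $p_1(u)=\frac12+\lambda(u-\frac12)$ and $p_0=1-p_1$, and set both to zero elsewhere. On the event $\{T=t\}$, the variables $2Y(0)$ and $2Y(1)$ have sub-densities $p_t(u)$ and $p_t(u-\tau)$.

Define $P'$ by coupling these two variables maximally given $T$, setting $e=T$, and keeping $X$ independent of everything else. This preserves the laws of $(X,T,Y(0))$ and $(X,T,Y(1))$, and hence the law of the log. Under $P'$,

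$$
\mathbb P'\{Y(0)=Y(1)\}=\int_\tau^1\{p_1(u-\tau)+p_0(u)\}\,du=(1-\tau)(1-\lambda\tau)\ge1-2\tau .
$$

The procedure's output has the same law under $P$ and $P'$. Validity at $P'$ gives $(1-2\tau)\,\mathbb P(\mathcal S\ne\emptyset)\le q$.

*Part (ii).* Use (5) with

$$
e_0(y)=\tfrac12+\lambda(2y-\tfrac12),\qquad e_1=e_0-\lambda\tau,\qquad\delta=\lambda\tau,\qquad\eta=\tfrac14 .
$$

Then $\Delta\equiv\delta$, we may take $B=64/(\lambda\tau)^2$, and $|r_t|\le4\lambda|2Y(t)-U-t\tau|$. By (6),

$$
\mathbb EW\le\frac3{\lambda^2\tau^2}\cdot32\lambda^2\cdot\frac{q\tau^2}{96}=q .
$$

Hence $J(a(-\infty),\ell(-\infty))=1$, and the first inequality in (7) gives the claim. ∎
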